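# A Short Proof That M-SERPT Is Near-Optimal in the M/G/1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a preemptive M/G/1 queue whose scheduler knows the job size distribution but not the individual sizes. The Gittins policy minimizes mean response time in this queue. Scully, Harchol-Balter, and Scheller-Wolf showed that a much simpler policy, *monotonic shortest expected remaining processing time* (M-SERPT), is within a factor of Gittins that grows from 2 to 5 with the load.

We give a short proof of a stronger bound. For every job size distribution and every load $\rho<1$, the mean response time of M-SERPT is at most $1+2\rho$ times that of Gittins. The proof compares the two policies through a single quantity, the work in the system truncated at a random age. It uses neither the Gittins rank function nor an exact response time formula for either policy.

## 1 Introduction

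When job sizes are unknown, a scheduler can still observe each job's *age*, the service it has received so far. The Gittins policy makes optimal use of this information in the M/G/1 [3], but it solves an optimization problem at every age. M-SERPT needs only expected remaining sizes: it ranks a job by the largest expected remaining size the job has ever had.

Scully, Harchol-Balter, and Scheller-Wolf [15, Theorem 5.1] introduced M-SERPT and bounded its mean response time $\mathbf E[T_{\mathsf{MS}}]$ against that of Gittins, $\mathbf E[T_{\mathsf G}]$. Under regularity assumptions on the job size distribution, they proved

$$
\frac{\mathbf E[T_{\mathsf{MS}}]}{\mathbf E[T_{\mathsf G}]}\le
\begin{cases}
\dfrac{4}{1+\sqrt{1-\rho}} & 0\le\rho<0.9587,\\[2mm]
\dfrac1\rho\log\dfrac1{1-\rho} & 0.9587\le\rho<0.9898,\\[2mm]
1+\dfrac{4}{1+\sqrt{1-\rho}} & 0.9898\le\rho<1,
\end{cases}
\tag{1.1}
$$

where the breakpoints are rounded. The policy is simple, but the proof is intricate. This paper answers the following question.

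> Can one prove (1.1) without analyzing Gittins?

### 1.1 Challenges

The proof in [15] splits response time into waiting time and residence time. It then needs three substantial arguments:

- a structural theorem relating the rank function of Gittins to that of M-SERPT;
- a waiting time comparison, which cuts each flat stretch of the Gittins rank function's envelope into three pieces and estimates them separately; and
- a residence time comparison, which tracks the derivatives and jumps of two response time formulas.

The difficulty is that both policies depend on the job size distribution, and they do so in different ways.

### 1.2 A New Approach: Random Truncation

We avoid all three arguments by studying *truncated work*, the work that would remain if every job left on reaching a given age. M-SERPT minimizes truncated work at certain ages. We pick one such age at random, from a distribution with two properties:

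- the truncated work bounds M-SERPT's mean response time from above, up to an explicit additive term; and
- the truncated work bounds from below the mean response time of *every* policy that does not see job sizes.

Each property takes a few lines to verify.

### 1.3 Contributions

- We prove $\mathbf E[T_{\mathsf{MS}}]\le(1+2\rho)\,\mathbf E[T_{\mathsf G}]$ for all $\rho<1$ (Theorem 5.1). This implies (1.1) at every load (Corollary 5.2) and lowers the worst-case guarantee from 5 to 3.
- We drop the density and piecewise monotonicity assumptions of [15]. Job sizes may have atoms or infinite variance.
- We derive consequences for the foreground-background (FB) policy and for heavy traffic (Section 6).

### 1.4 Related Work

The closest work is [15]. From it we take the notions of hills and valleys, the identity (2.1), and the plan of absorbing a logarithmic term with the lower bound of Wierman et al. [16]. The monotonicity behind our random age is a variant of [15, Lemma 5.4 and Corollary 5.5]. We use no result of [15] in our proof.

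Scully, Grosof, and Harchol-Balter [13] later obtained a factor of 2, even with multiple servers. Their result holds only as $\rho\to1$ and only for certain classes of job size distributions. We know of no earlier improvement of (1.1) that covers all loads and distributions.

The tools in Section 4 are classical. Truncated work and its conservation law appear in Kleinrock [7] and were used to compare age-based policies in [2, 4]. Our busy period bounds are weak forms of the tagged job analyses in [7, 14].

Weighting work by the reciprocal of expected remaining size appears in the study of FB by Righter et al. [8] and Aalto and Ayesta [1]. The WINE identity [11, 12] recovers the number of jobs exactly by integrating work over Gittins rank thresholds. Our Lemma 5.4 is an elementary one-sided relative of WINE that uses M-SERPT's ranks instead. What is new here is the choice of the random age and the matching upper bound, Lemma 5.3.

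## 2 System Model and Preliminaries

Jobs arrive as a Poisson process of rate $\lambda>0$. Their sizes are i.i.d. copies of $X>0$, and the load is $\rho=\lambda\mathbf E[X]<1$. Preemption and server sharing are free.

Let $\overline F(a)=\mathbf P\{X>a\}$ and $x_{\max}=\sup\{a:\overline F(a)>0\}\le\infty$. Ages lie in $[0,x_{\max})$, and integrals without limits are over this set. Define

$$
\overline\rho(a)=1-\lambda\int_0^a\overline F(t)\,dt,
\qquad
\ell_\rho=\int\frac{\overline F(a)}{\overline\rho(a)}\,da=\frac1\lambda\log\frac1{1-\rho}.
$$

The function $\overline\rho$ decreases continuously from $1$ to $1-\rho$.

We write $T_\pi$ for the steady-state response time under policy $\pi$. A work-conserving policy is *blind* if it bases its decisions only on the arrivals, ages, and completions observed in the current busy period. Gittins is blind, and this is the only property of Gittins that our proof uses.

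### 2.1 Rank Functions

**Definition 2.1.** The *SERPT rank* and the *M-SERPT rank* at age $a$ are, respectively,

$$
r_{\mathsf S}(a)=\mathbf E[X-a\mid X>a],
\qquad
r_{\mathsf{MS}}(a)=\max_{0\le b\le a}r_{\mathsf S}(b).
$$

M-SERPT serves the job of least rank $r_{\mathsf{MS}}$, breaking ties in favor of the earlier arrival.

Since $r_{\mathsf{MS}}$ is nondecreasing, the rule can be described as follows. Give each bit of a job's work the *label* (rank at that age, arrival time of the job). The server processes the work present in increasing lexicographic order of labels. Where the rank is strictly increasing, this makes jobs of equal age share the server, as in [14].

The function $a+r_{\mathsf S}(a)=\mathbf E[X\mid X>a]$ is nondecreasing and right-continuous. Hence $r_{\mathsf S}$ is upper semicontinuous, the maximum above exists, and $r_{\mathsf{MS}}$ is right-continuous. We also have

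$$
\lambda\overline F(a)\,r_{\mathsf S}(a)=\lambda\int_a^\infty\overline F(t)\,dt=\overline\rho(a)-(1-\rho).
\tag{2.1}
$$

### 2.2 Standard Facts

We use three textbook facts.

- *Busy periods* [5]. A busy period started by work $V$, and fed by independent rate-$\lambda$ Poisson arrivals of size $\min\{X,b\}$, has mean $\mathbf E[V]/\overline\rho(b)$.
- *PASTA* [5]. Poisson arrivals see the steady-state distribution.
- *Generalized Little's law* [6]. Suppose each job contributes a nonnegative amount to some quantity while it is present. Then the quantity's steady-state mean is $\lambda$ times the expected time integral of one job's contribution.

Like [15], we also use the following bound of Wierman et al. [16, Theorem 5.8]. Appendix A gives a short proof that covers all distributions.

**Proposition 2.2.** *Every policy $\pi$ satisfies $\mathbf E[T_\pi]\ge\ell_\rho$.*

## 3 Key Ideas

Write $w_\pi(b)$ for the mean work in the system under $\pi$, truncated at age $b$. We construct a random age $Z$ such that, for every blind $\pi$,

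$$
\mathbf E[T_{\mathsf{MS}}]\le\ell_\rho+2\,\mathbf E[w_{\mathsf{MS}}(Z)],
\qquad
\mathbf E[w_{\mathsf{MS}}(Z)]\le\rho\,\mathbf E[T_\pi].
$$

The first inequality is easiest to see when $r_{\mathsf S}$ is strictly increasing. Then $\overline F/\overline\rho$ is a tail function, and we take it to be the tail of $Z$. Truncated work enters twice, once as the work an arrival finds and once through a conservation law. This explains the factor 2.

In general $\overline F/\overline\rho$ is not monotonic, so we multiply it by $r_{\mathsf S}/r_{\mathsf{MS}}$. This changes it only where M-SERPT's rank is flat. At those ages a job is delayed only by new arrivals, and the term $\ell_\rho$ pays for that delay.

For the second inequality, a job of age $a$ contributes to the truncated work only if $Z>a$. We will see that this has probability at most $\mathbf E[X]/r_{\mathsf{MS}}(a)$. The job's expected remaining size is at most $r_{\mathsf{MS}}(a)$. So each job contributes at most $\mathbf E[X]$ on average, whatever its age.

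## 4 Hills, Valleys, and Truncated Work

### 4.1 Defining Hills and Valleys

**Definition 4.1** (after [15]). An age $a>0$ is a *valley age* if $r_{\mathsf{MS}}$ is constant on a neighborhood of $a$. The valley ages form a union of disjoint open intervals, called *valleys*. All other points of $[0,x_{\max}]$, including both endpoints, are *hill ages*. Let $y(a)$ be the greatest hill age $\le a$, and let $z(a)$ be the least hill age $\ge a$.

We need two observations:

$$
r_{\mathsf{MS}}(y(a))=r_{\mathsf{MS}}(a),
\qquad\qquad
r_{\mathsf S}(a)<r_{\mathsf{MS}}(a)\ \Rightarrow\ a\text{ is a valley age}.
\tag{4.1}
$$

The first follows from right-continuity. For the second, upper semicontinuity keeps $r_{\mathsf S}$ below $r_{\mathsf{MS}}(a)$ near $a$, so the running maximum is constant there.

### 4.2 Truncated Work

**Definition 4.2.** The *$b$-truncated work* $W(b)$ is the sum of $(\min\{\text{size},b\}-\text{age})^+$ over the jobs present. Its steady-state mean under $\pi$ is $w_\pi(b)$, which is nondecreasing in $b$.

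**Definition 4.3.** Let $J$ be a tagged job that arrives in steady state and does not complete before age $x_{\max}$. For a blind policy $\pi$, let $\mu_\pi(A)$ be the expected time $J$ spends with its age in the set $A$.

**Proposition 4.4.** *For every blind policy $\pi$ and every $b\le x_{\max}$,*

$$
\mathbf E[T_\pi]=\int\overline F\,d\mu_\pi,
\qquad
w_\pi(b)=\int_{[0,b)}\bigl(\overline\rho(a)-\overline\rho(b)\bigr)\,\mu_\pi(da).
\tag{4.2}
$$

*Proof.* A blind policy treats a job of size $X$ exactly like $J$ until age $X$, and $X$ is independent of $J$'s trajectory. So $\mathbf E[T_\pi]=\mathbf E[\mu_\pi([0,X))]$, which is the first formula.

While $J$ has age $a<b$, the job contributes $(\min\{X,b\}-a)^+$ to $W(b)$. This has mean $\int_a^b\overline F(t)\,dt=(\overline\rho(a)-\overline\rho(b))/\lambda$. The generalized Little's law gives the second formula. ∎

**Proposition 4.5.** *M-SERPT has the following properties.*

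- **(a)** *For every hill age $z$ and every policy $\pi$, we have $w_{\mathsf{MS}}(z)\le w_\pi(z)$.*
- **(b)** *For every age $b$, we have $\overline\rho(b)\,\mu_{\mathsf{MS}}([0,b))\le b+w_{\mathsf{MS}}(z(b))$.*
- **(c)** *On the set of valley ages, $\overline\rho(a)\,\mu_{\mathsf{MS}}(da)\le da$.*

*Proof.* (a) Because $z$ is a hill age, $r_{\mathsf{MS}}(a)<r_{\mathsf{MS}}(a')$ whenever $a<z<a'$. So M-SERPT never serves a job beyond age $z$ while a job of age less than $z$ is present. It therefore drains $W(z)$ at rate 1 whenever $W(z)>0$. Under any policy, $W(z)$ has the same upward jumps and drains at rate at most 1. Starting from empty with the same arrivals, M-SERPT thus has the least $W(z)$ at all times.

(b) Until $J$ reaches age $b$, the server works only on:

- $J$ itself, for a total of $b$;
- jobs that $J$ found on arrival, each up to age at most $z(b)$, by the priority rule in (a); and
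- later arrivals, each up to age at most $b$, since beyond that age their labels exceed $J$'s.

The elapsed time is therefore at most a busy period started by $b+W(z(b))$ with arrivals of size $\min\{X,b\}$. Take expectations using PASTA.

(c) Let $[a,b]$ lie in a valley $(y,z)$. When $J$ reaches age $a$, no work with a smaller label remains. Its label then stays fixed until age $b$. It yields only to new arrivals of strictly smaller rank, and these have age at most $y$. The busy period formula gives $\mu_{\mathsf{MS}}([a,b))\le(b-a)/\overline\rho(y)$. The claim follows because $\overline\rho\le\overline\rho(y)$ throughout the valley. ∎

## 5 Upper Bound on M-SERPT's Approximation Ratio

**Theorem 5.1.** *For every job size distribution, every load $\rho<1$, and every blind policy $\pi$, including Gittins,*

$$
\mathbf E[T_{\mathsf{MS}}]\le\ell_\rho+2\rho\,\mathbf E[T_\pi]\le(1+2\rho)\,\mathbf E[T_\pi].
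$$

*Proof.* The first inequality combines Lemmas 5.3 and 5.4 below. The second is Proposition 2.2. ∎

**Corollary 5.2.** *The bound (1.1) holds at every load $\rho<1$.*

*Proof.* Since $\sqrt s\le s+\frac14$,

$$
(1+2\rho)\bigl(1+\sqrt{1-\rho}\bigr)\le(1+2\rho)\bigl(\tfrac94-\rho\bigr)\le\tfrac{121}{32}<4.
$$

This covers the first and third cases of (1.1). In the second case, $\frac1\rho\log\frac1{1-\rho}>\log 24>3>1+2\rho$. ∎

### 5.1 The Random Truncation Age

Let $B$ be a random age, independent of the queue, with tail

$$
\mathbf P\{B>a\}
=\frac{\overline F(a)}{\overline\rho(a)}\cdot\frac{r_{\mathsf S}(a)}{r_{\mathsf{MS}}(a)}
=\frac{1}{\lambda\,r_{\mathsf{MS}}(a)}\left(1-\frac{1-\rho}{\overline\rho(a)}\right).
\tag{5.1}
$$

The two expressions agree by (2.1). The first equals 1 at $a=0$. The second is nonincreasing and right-continuous, and it tends to 0 as $a\to x_{\max}$. So (5.1) does define a random variable $B\in(0,x_{\max})$.

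We round $B$ up to a hill age:

$$
Z=z(B).
$$

All integrands below are nonnegative, so integrals and expectations may be exchanged freely.

### 5.2 Response Time Bound

**Lemma 5.3.** $\mathbf E[T_{\mathsf{MS}}]\le\ell_\rho+2\,\mathbf E[w_{\mathsf{MS}}(Z)]$.

*Proof.* Write $\mu=\mu_{\mathsf{MS}}$ and $w=w_{\mathsf{MS}}$. By (4.2),

$$
\mathbf E[T_{\mathsf{MS}}]
=\int\mathbf P\{B>a\}\,\overline\rho(a)\,\mu(da)
+\int\left(\frac{\overline F(a)}{\overline\rho(a)}-\mathbf P\{B>a\}\right)\overline\rho(a)\,\mu(da).
$$

*Step 1 (the first integral).* By (4.2) and Proposition 4.5(b), for every age $b$,

$$
\int_{[0,b)}\overline\rho\,d\mu
=\overline\rho(b)\,\mu([0,b))+w(b)
\le b+2\,w(z(b)).
$$

Setting $b=B$ and taking expectations shows that the first integral is at most $\mathbf E[B]+2\,\mathbf E[w(Z)]$.

*Step 2 (the second integral).* By (5.1) and (4.1), the expression in parentheses is nonnegative and vanishes outside the valleys. By Proposition 4.5(c), the second integral is therefore at most

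$$
\int\left(\frac{\overline F(a)}{\overline\rho(a)}-\mathbf P\{B>a\}\right)da=\ell_\rho-\mathbf E[B].
$$

In particular, $\mathbf E[B]$ is finite. Adding the two bounds proves the lemma. ∎

### 5.3 Truncated Work Bound

**Lemma 5.4.** *For every blind policy $\pi$, we have $\mathbf E[w_{\mathsf{MS}}(Z)]\le\rho\,\mathbf E[T_\pi]$.*

*Proof.* We have $Z>a$ exactly when $B>y(a)$. Using the second expression in (5.1), the bound $\overline\rho\le1$, and (4.1), we get

$$
\mathbf P\{Z>a\}=\mathbf P\{B>y(a)\}\le\frac{\rho}{\lambda\,r_{\mathsf{MS}}(a)}\le\frac{\rho}{\lambda\,r_{\mathsf S}(a)}.
$$

By (2.1), the integrand of $w_\pi(b)$ in (4.2) is at most $\lambda\overline F(a)\,r_{\mathsf S}(a)$. Since $Z$ is a hill age, Proposition 4.5(a) gives

$$
\mathbf E[w_{\mathsf{MS}}(Z)]
\le\mathbf E[w_\pi(Z)]
\le\int\mathbf P\{Z>a\}\,\lambda\overline F(a)\,r_{\mathsf S}(a)\,\mu_\pi(da)
\le\rho\int\overline F\,d\mu_\pi
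=\rho\,\mathbf E[T_\pi].
$$

∎

## 6 Additional Implications

If $r_{\mathsf S}$ is strictly increasing, M-SERPT always serves the jobs of least age, so it coincides with FB. Theorem 5.1 then sharpens the guarantee for FB in [15, Section 6.1].

**Corollary 6.1.** *If $X$ has strictly increasing mean residual lifetime, then $\mathbf E[T_{\mathsf{FB}}]\le(1+2\rho)\,\mathbf E[T_{\mathsf G}]$.*

Dividing the first inequality of Theorem 5.1 by $\mathbf E[T_{\mathsf G}]$ gives a single-server counterpart of [13, Theorem 3.2].

**Corollary 6.2.** *If $\mathbf E[T_{\mathsf G}]/\ell_\rho\to\infty$ as $\rho\to1$, then $\limsup_{\rho\to1}\mathbf E[T_{\mathsf{MS}}]/\mathbf E[T_{\mathsf G}]\le2$.*

## 7 Conclusion

Truncating work at one random age shows that M-SERPT is within a factor $1+2\rho$ of Gittins in the M/G/1, for every job size distribution and every load $\rho<1$. Together with the example in [15, Section 7], this places M-SERPT's worst-case approximation ratio between 2 and 3. We do not determine its exact value, which [15] conjectures to be 2. Our argument relies on monotonic ranks, so it gives no bound for SERPT itself.

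## A Deferred Proof

Proposition 2.2 is due to [16]. We include a proof to confirm that it needs no assumption on $X$.

*Proof of Proposition 2.2.* The shortest remaining processing time (SRPT) policy minimizes the number of jobs present at all times, on every arrival sequence [9]. So it suffices to bound $\mathbf E[T_{\mathsf{SRPT}}]$.

Suppose first that $X$ has a density $f$, and let $s(x)=1-\lambda\int_0^x t f(t)\,dt$. By the Schrage–Miller formula [10], a job of size $x$ has mean response time

$$
\frac{\lambda\,\mathbf E[\min\{X,x\}^2]}{2\,s(x)^2}+\int_0^x\frac{dt}{s(t)}.
$$

Let $M$ be the minimum of two independent copies of $X$, so that $M$ has density $2f\overline F$. Because $s$ is nonincreasing, the first term averages over $x$ to at least $\frac\lambda2\,\mathbf E[M^2/s(M)^2]$. Hence

$$
\mathbf E[T_{\mathsf{SRPT}}]
\ge\int\overline F(t)\left(\frac{\lambda t^2f(t)}{s(t)^2}+\frac1{s(t)}\right)dt
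=\int\overline F(t)\left(\frac t{s(t)}\right)'dt
=\int\frac{t f(t)}{s(t)}\,dt
=\ell_\rho.
$$

For general $X$, multiply each job's size by an independent uniform variable on $(1-\eta,1)$. The new sizes have a density and load $\rho(1-\eta/2)$. Any schedule for the original jobs completes the smaller jobs no later, so $\mathbf E[T_\pi]\ge\ell_{\rho(1-\eta/2)}$. Let $\eta\to0$. ∎
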